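# How far the factor four of the adaptive ridge extends to generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive ridge (AR) approximates $L_0$ penalized likelihood by a sequence of weighted ridge fits. Frommlet and Nuel showed that in orthogonal linear regression AR with penalty $\lambda/4$ selects the same model as the $L_0$ penalty $\lambda$. In their simulations the factor 4 also worked for Poisson regression, whereas logistic regression did better with 5. We determine how far their result extends to canonical generalized linear models with independent standard normal regressors, an unpenalized intercept, and effects comparable to the selection threshold. For BIC our setting has $p\asymp n/\log n$ regressors. Models are compared up to $o(p)$ regressors, and the sample size tends to infinity before the number of iterations. In this setting a factor valid for all effect sizes exists only for the normal and Poisson families, where it equals 4. In logistic regression every constant factor $F$ can make the two methods disagree on nearly all regressors. The worst-case proportion of the $L_0$ model missed by AR is at least $\min\{1,32/F^2\}$, and equals $(32+o(1))/F^2$ as $F\to\infty$. The lower bound uses strong signals and holds for every fixed point of AR.

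## 1 Introduction

Information criteria such as BIC charge a price $\lambda$ for each parameter in a model. Minimizing them is a combinatorial problem, so in practice they are often replaced by a continuous surrogate with its own tuning parameter. To keep the interpretation of the criterion, one has to know which value of that parameter corresponds to $\lambda$.

The adaptive ridge is such a surrogate. It is closely related to the FOCUSS algorithm [7] and was used for segmentation in [15]. Frommlet and Nuel [6] proved that under an orthogonal linear design, and a mild condition on the scale of the data, its penalty $\tilde\lambda$ corresponds to $\lambda=4\tilde\lambda$. They pointed out that no such result was available for generalized linear models. Their simulations supported the factor 4 for Poisson regression and suggested 5 for logistic regression.

Much of the later theory appears under the name broken adaptive ridge. The oracle property is known for linear models [4] and generalized linear models [12]. It concerns effects far above the selection threshold, for which a constant factor in the penalty does not matter. Coordinatewise thresholding formulas for the fixed points are given in [10, 3]. Exact asymptotics for reweighted least squares, with a fresh sample at each iteration, are obtained in [9]. We know of no earlier result that determines the relation between the two penalties in Poisson or logistic regression.

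We study this relation for independent Gaussian regressors, in the regime where each effect is comparable to the selection threshold and the effects together are not negligible. The precise assumptions, including the order of limits, are given in Section 2. The answer depends on the curvature of the variance function.

- The factor 4 is exact when the variance function is affine, that is, for the normal and Poisson families. No other family covered by our assumptions has a factor that is independent of the effects (Proposition 4.1).
- In logistic regression the two thresholds can coincide only if $\lambda/\tilde\lambda$ is 4 times a ratio of mean fitted variances. This ratio exceeds one (Proposition 4.2).
- Replacing 4 by another constant $F$ does not help. Logistic AR can still miss any proportion below $\min\{1,32/F^2\}$ of the $L_0$ model, from whatever start, and the constant 32 is sharp as $F\to\infty$ (Propositions 4.3 and 4.4). For $F=5$ this proportion is arbitrarily close to one.

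We use the known fact that under Gaussian regressors the nonlinear part of the expected log-likelihood depends on the slopes only through their norm; see Brillinger [2], Ramirez and Paninski [14], and Erdogdu, Bayati and Dicker [5]. It turns AR into the scalar dynamic systems of [6], coupled through a single number.

Section 2 describes the procedure. Section 3 derives the limits of $L_0$ selection and of AR. Section 4 treats Poisson and logistic regression, and Section 5 contains a discussion.

## 2 General Procedure

### The Problem

The observations $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim\mathcal N(0,I_p)$. Given $x_i$, the response has density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a fixed measure, where $\eta_i=\alpha^*+x_i^T\beta^*$. We assume that $b$ is finite on $\mathbb R$ and that $0<b''(\eta)\le Ce^{C|\eta|}$.

The variance function is defined by $V(b'(\eta))=b''(\eta)$. It is constant for the normal family, $V(\mu)=\mu$ for Poisson regression, and $V(\mu)=\mu(1-\mu)$ for logistic regression.

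For $\theta=(\alpha,\beta)$ put
$$L_n(\theta)=\frac1n\sum_{i=1}^n\big\{b(\alpha+x_i^T\beta)-y_i(\alpha+x_i^T\beta)\big\}.$$
The $L_0$ model $\hat S$ is any minimizer over $S\subseteq\{1,\dots,p\}$ of
$$2n\inf\{L_n(\theta):\operatorname{supp}\beta\subseteq S\}+\lambda|S|. \tag{1}$$

### The Adaptive Ridge

**Definition 2.1 (AR).** Let $\tilde\lambda>0$, $\delta\ge0$ and $w^{(0)}=\mathbf 1$. For $m\ge1$ set
$$\theta^{(m)}=\arg\min_\theta\Big\{2nL_n(\theta)+\tilde\lambda\sum_jw_j^{(m-1)}\beta_j^2\Big\},\qquad w_j^{(m)}=\frac1{(\beta_j^{(m)})^2+\delta^2}.$$
An infinite weight forces the coefficient to be zero. A *fixed point* is a solution of
$$\partial_\alpha L_n(\theta)=0,\qquad n(\beta_j^2+\delta^2)\,\partial_{\beta_j}L_n(\theta)+\tilde\lambda\beta_j=0\quad(j\le p). \tag{2}$$

This is the procedure of [6] with an unpenalized intercept. The Newton-Raphson version in [6] has the same fixed points.

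### Asymptotic Setting

The following assumptions are in force in all propositions. As $n\to\infty$:

**(A1)** $p/n\to0$, $p/\log n\to\infty$ and $p\delta^2\to0$. Moreover $\lambda p/n\to\kappa$ and $\tilde\kappa_n:=\tilde\lambda p/n\to\tilde\kappa$, with $\kappa,\tilde\kappa\in(0,\infty)$.

**(A2)** The intercept $\alpha^*$ is fixed. The numbers $\sqrt p\,|\beta_j^*|$ are uniformly bounded. Their empirical distribution function converges uniformly to that of a random variable $\xi$ with $\gamma^2:=E\xi^2>0$.

An atom of $\xi$ at zero represents irrelevant regressors. By symmetry we take all $\beta_j^*\ge0$. The *rescaling factor* is $F=\kappa/\tilde\kappa$. Every $\kappa$ can be realized with BIC by taking $p=\lfloor\kappa n/\log n\rfloor$. The simulations of [6] with $n=300$ and $p=50$ have $\lambda p/n\approx0.95$.

After $m$ iterations AR selects $\tilde S_m=\{j:\sqrt p\,|\beta_j^{(m)}|>\tau\}$, where $\tau>0$ is a cut-off. We write $\tilde S\simeq S$ if, for every sufficiently small $\tau$,
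$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \frac1pE\,|\tilde S_m\triangle S|=0 .$$
We say that AR *agrees* with $L_0$ selection if $\tilde S\simeq\hat S$.

## 3 Generalized Linear Models

### 3.1 The expected likelihood

Let $G$ be standard normal. Put $B(\alpha,s)=Eb(\alpha+sG)$ and $\mu=Eb'(\alpha^*+\gamma G)$. For $s\ge0$ let $\alpha(s)$ be the unique solution of $Eb'(\alpha+sG)=\mu$, and define
$$M(s)=B(\alpha(s),s)-\mu\alpha(s),\qquad h(s)=Eb''(\alpha(s)+sG).$$
Thus $h(s)$ is the mean fitted variance of a model whose slopes have norm $s$.

Gaussian integration by parts gives $M'(s)=sh(s)$. Also $M''>0$, because $M''$ is a Schur complement of the positive definite Hessian of $B$. With $Q_{\max}=\sup_sM'(s)^2$, we can therefore define on $[0,Q_{\max})$
$$H\big(M'(s)^2\big)=h(s),\qquad D(Q)=2\max_{s\ge0}\{s\sqrt Q-M(s)+M(0)\}=\int_0^Q\frac{dQ'}{H(Q')}. \tag{3}$$
The last equality follows by differentiating the maximum.

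We measure effects by $z_j=\sqrt p\,h(\gamma)\beta_j^*$ and $z=h(\gamma)\xi$. Then $Ez^2=M'(\gamma)^2$. For a given $\mu$, every bounded $z\ge0$ with $0<Ez^2<Q_{\max}$ arises from some $\alpha^*$ and $\xi$. We call its law an *effect distribution*.

Integration by parts also shows that, up to $o(1)$ uniformly on bounded sets, $EL_n$ equals
$$L(\theta)=B(\alpha,\|\beta\|)-\mu\alpha-p^{-1/2}\sum_jz_j\beta_j .$$
On bounded sets the Hessian of $L$ is bounded above and below by positive constants independent of $p$. Indeed, its quadratic form in a unit direction $(a,v)$ is $E[b''(\alpha+x^T\beta)(a+x^Tv)^2]$. This is a positive continuous function of $\alpha$, $\|\beta\|$, $a$ and the angle between $\beta$ and $v$, which range over a compact set.

Suppose now that $V$ is concave. We use the classical single crossing argument. For $s<s'$ the variables $\mu_s=b'(\alpha(s)+sG)$ and $\mu_{s'}$ have the same mean. As functions of $G$ they cross once, at a value $\mu_0$, and $\mu_s$ always lies between $\mu_0$ and $\mu_{s'}$. Hence
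$$V(\mu_{s'})-V(\mu_s)\le V'(\mu_0)(\mu_{s'}-\mu_s).$$
Taking expectations gives $h(s')\le h(s)$. The inequality is strict for strictly concave $V$, and is an equality for affine $V$. This proves:

**Proposition 3.1.** *If $V$ is concave, then $h$ and $H$ are nonincreasing and $D$ is convex. If $V$ is strictly concave, $h$ and $H$ are strictly decreasing. If $V$ is affine, both equal $V(\mu)$.*

### 3.2 Approximation of the likelihood

In Poisson regression $L_n-L$ need not tend to zero uniformly on balls, since $\beta$ can point towards a single $x_i$. We need only a uniform lower bound, together with an upper bound at suitable points. Subtracting the tangent of $b$ at zero and shifting $y$ accordingly, we may assume in this subsection that $b\ge0$.

The vector $n^{-1}\sum_iy_i(1,x_i)$ has total variance $O(p/n)$, so the linear part of $L_n$ converges uniformly on balls. It remains to treat $B_n(\theta)=n^{-1}\sum_ib(\alpha+x_i^T\beta)$. At a bounded deterministic sequence of points its variance is $O(1/n)$.

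For the lower bound, let $b_T$ equal $b$ on $[-T,T]$ and continue along the tangents outside. Then $b_T\le b$, and $b_T$ is Lipschitz with some constant $\ell_T$. Symmetrization and the contraction inequality [11, Theorem 4.12] give
$$E\sup_{\|\theta\|\le r}\Big|\frac1n\sum_ib_T(\alpha+x_i^T\beta)-Eb_T(\alpha+\|\beta\|G)\Big|\le4\ell_Tr\sqrt{\frac{p+1}n}. \tag{4}$$
By Dini's theorem, $Eb_T(\alpha+sG)$ increases to $B(\alpha,s)$ uniformly on compact sets. Thus $L_n\ge L-o_P(1)$ uniformly on balls.

For the upper bound we must be able to avoid a small, data-dependent set of coordinates, on which AR may have produced huge weights. Let $I$ be a deterministic set with $\liminf|I|/p>0$. Let $(\alpha,\beta^\circ)$ be deterministic, with $\beta^\circ$ supported on $I$ and with $\alpha$ and $\sqrt p\|\beta^\circ\|_\infty$ bounded. Put $s=\|\beta^\circ\|$. Fix $\varepsilon>0$ and a sequence $\varepsilon_n\to0$, and consider all $U\subseteq I$ with $|I\setminus U|\le\varepsilon_np$. There are $e^{o(p)}$ such sets.

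Let $\mathcal E_U$ be the event that $\max_i\|x_{i,U}\|\le(1+\varepsilon_n')|I|^{1/2}$. Since $p/\log n\to\infty$, we can choose $\varepsilon'_n\to0$ so that $P(\mathcal E_I)\to1$. Note that $\mathcal E_I\subseteq\mathcal E_U$.

Let $g$ be standard normal in $\mathbb R^U$ and let $v=g/\|g\|$. Jensen's inequality applied to $\|g\|$ gives
$$E_v\,b(\alpha+s\,x_{i,U}^Tv)\le B\big(\alpha,\ s\|x_{i,U}\|/E\|g\|\big).$$
Now $E\|g\|\sim|I|^{1/2}$, and $B$ is nondecreasing in its second argument. So on $\mathcal E_U$ the spherical average of $B_n(\alpha,sv)$ is at most $B(\alpha,s)+\varepsilon/2$ for large $n$. By Markov's inequality the set
$$\mathcal G_U=\{v:\ B_n(\alpha,sv)\le B(\alpha,s)+\varepsilon\}$$
then has spherical measure bounded away from zero.

We use concentration on the sphere [11, Section 1.1]: in large dimension $d$, the $\varepsilon$-neighbourhood of a set whose measure is bounded away from zero has measure at least $1-e^{-cd}$, where $c=c(\varepsilon)>0$. Both $\mathcal E_U$ and the law of the regressors are invariant under rotations of $\mathbb R^U$. Hence every fixed unit vector $v_U\in\mathbb R^U$ satisfies
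$$P\big(\mathcal E_U,\ \operatorname{dist}(v_U,\mathcal G_U)>\varepsilon\big)\le e^{-c|U|}.$$

Take $v_U$ in the direction of $\beta_U^\circ$ and sum over $U$. With probability tending to one, each $U$ admits $v\in\mathcal G_U$ with
$$\|sv-\beta^\circ\|\le s\varepsilon+2\|\beta^\circ_{I\setminus U}\|=s\varepsilon+o(1).$$
Letting $\varepsilon$ tend to zero slowly, we obtain the last part of the following statement.

**Proposition 3.2.**

*(a) For each $r$, $\inf_{\|\theta\|\le r}(L_n-L)(\theta)\ge-o_P(1)$.*

*(b) At any bounded deterministic sequence of points, $L_n-L=o_P(1)$.*

*(c) Let $I$ and $(\alpha,\beta^\circ)$ be as above, and let $J$ be any random set with $|J|=o_P(p)$. There is a random $\beta^\sharp$, supported on $I\setminus J$, such that $\|\beta^\sharp-\beta^\circ\|=o_P(1)$ and $L_n(\alpha,\beta^\sharp)\le L(\alpha,\beta^\circ)+o_P(1)$.*

We record one consequence. At $\theta^*=(\alpha^*,\beta^*)$ we have $\nabla L=o(1)$. By local strong convexity, $L$ therefore grows at least linearly, uniformly in $p$. So $L\ge L(0)+1$ on a sphere of some fixed radius $r_0$. Part (a) and the convexity of $L_n$ show that, with probability tending to one,
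$$L_n(\theta)\le L_n(0)\quad\Longrightarrow\quad\|\theta\|\le r_0. \tag{5}$$

### 3.3 Selection with the $L_0$ penalty

Put $Q_S=p^{-1}\sum_{j\in S}z_j^2$. By (3), the minimum of $2L$ over the model $S$ is $2M(0)-D(Q_S)$. By (5) and Proposition 3.2(a), criterion (1) divided by $n$ is at least
$$2M(0)-D(Q_S)+\kappa|S|/p-o_P(1),$$
uniformly in $S$. Part (b) gives the matching upper bound along any deterministic sequence of models. Hence $\hat S$ maximizes $D(Q_S)-\kappa|S|/p$ up to $o_P(1)$.

For a given size, $Q_S$ is largest when $S$ contains the largest effects. Let $z^\downarrow$ be the decreasing quantile function of $z$, and set
$$\Gamma(k)=D\Big(\int_0^kz^\downarrow(v)^2\,dv\Big)-\kappa k,\qquad0\le k\le1.$$
We call $\kappa$ *regular* if $\Gamma$ has a unique maximizer $k_0$. All but countably many $\kappa$ are regular: $\max\Gamma$ is convex in $\kappa$, and it has a kink wherever there are two maximizers. For regular $\kappa$ we conclude that, in probability,
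$$|\hat S|/p\to k_0,\qquad Q_{\hat S}\to Q_0:=\int_0^{k_0}z^\downarrow(v)^2\,dv .$$

Let $V$ be concave, and define $t>0$ by $t^2=\kappa H(Q_0)$. Convexity of $D$ gives
$$\Gamma(k)-\Gamma(k_0)\ge\frac1{H(Q_0)}\int_{k_0}^k\big(z^\downarrow(v)^2-t^2\big)\,dv .$$
The right side is nonnegative at $k=P(z>t)$ and at $k=P(z\ge t)$. Both numbers therefore equal $k_0$, and $z$ has no atom at $t$. With $S_t=\{j:z_j\ge t\}$,
$$\frac1p\sum_{j\in\hat S\triangle S_t}|z_j^2-t^2|=Q_{S_t}-Q_{\hat S}-t^2\,\frac{|S_t|-|\hat S|}p=o_P(1).$$
Writing $Q(t)=E[z^2;\,z\ge t]$, we have shown:

**Proposition 3.3.** *For regular $\kappa$, $|\hat S|/p\to k_0$ in probability. If in addition $V$ is concave, then $|\hat S\triangle S_t|=o_P(p)$, where $k_0=P(z\ge t)$ and*
$$t^2=\kappa\,H(Q(t)). \tag{6}$$

### 3.4 The dynamic system of AR

For a function $f$ on $[0,\infty)$ write $\|f\|^2=Ef(z)^2$. Consider the recursion
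$$f_1(z)=\frac z{h(\gamma)},\qquad f_{m+1}(z)=\frac{z\,f_m(z)^2}{h(s_{m+1})f_m(z)^2+\tilde\kappa},\qquad s_m=\|f_m\|. \tag{7}$$
It is well defined, because $s_{m+1}$ has to solve
$$\Big\|\frac{z f_m^2}{M'(s)f_m^2+\tilde\kappa s}\Big\|=1, \tag{8}$$
and the left side decreases continuously and strictly from $\infty$ to $0$. Each $f_m$ is continuous, nondecreasing, and positive on $(0,\infty)$.

#### AR follows the recursion

We use the coordinates $u_j=\sqrt p\,\beta_j$ and claim that, for each fixed $m$,
$$\frac1p\sum_j\big(u_j^{(m)}-f_m(z_j)\big)^2=o_P(1). \tag{9}$$
The proof uses the usual argument for convex objectives [8]: if such an objective is smaller at an interior point of a ball than everywhere on its boundary, its minimizer lies in the ball.

For $m=1$, AR minimizes $L_n+\tilde\kappa_n\|\beta\|^2/(2p)$, and the penalty vanishes on bounded sets in the limit. Proposition 3.2(a),(b) and the strong convexity of $L$ give $\|\theta^{(1)}-\theta^*\|=o_P(1)$, which is (9).

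Assume (9) for $m$. The next step minimizes $L_n+\Pi$, where
$$\Pi(\beta)=\frac{\tilde\kappa_n}{2p}\sum_j\frac{u_j^2}{v_j},\qquad v_j=(u_j^{(m)})^2+p\delta^2 .$$
By (9) and (A1), $p^{-1}\sum_j|v_j-f_m(z_j)^2|=o_P(1)$. Define $\theta^\circ$ by $\alpha^\circ=\alpha(s_{m+1})$ and $u_j^\circ=f_{m+1}(z_j)$. Put
$$\rho_j=z_j-h(s_{m+1})u_j^\circ,\qquad\Pi^\circ=\frac1{2p}\sum_j\rho_ju_j^\circ .$$
The $\rho_j$ are bounded and nonnegative, and $\tilde\kappa u_j^\circ=\rho_jf_m(z_j)^2$. Moreover $\nabla L(\theta^\circ)=(0,-\rho/\sqrt p)+o(1)$ in norm.

The inequality $\tilde\kappa_nu^2/(2v)\ge\rho u-\rho^2v/(2\tilde\kappa_n)$ gives, uniformly in $\beta$,
$$\Pi(\beta)\ge\Pi^\circ+\frac1p\sum_j\rho_j(u_j-u_j^\circ)-o_P(1).$$
Add Proposition 3.2(a) and use the strong convexity of $L$. The linear terms cancel, and for some $c_1>0$,
$$(L_n+\Pi)(\theta)\ge L(\theta^\circ)+\Pi^\circ+c_1\|\theta-\theta^\circ\|^2-o_P(1)\quad\text{on }\|\theta-\theta^\circ\|\le1. \tag{10}$$

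For a matching upper bound, fix a small $\varepsilon>0$ and let $I=\{j:z_j>\varepsilon\}$. Then $\|\beta^\circ-\beta_I^\circ\|=O(\varepsilon)$. By (9) there is a random set $J$ of size $o_P(p)$ such that $1/v_j=1/f_m(z_j)^2+o(1)$ uniformly on $I\setminus J$. These numbers are bounded. Proposition 3.2(c), applied to $\beta_I^\circ$, yields a point $\theta^\sharp$ within $O(\varepsilon)+o_P(1)$ of $\theta^\circ$ such that
$$(L_n+\Pi)(\theta^\sharp)\le L(\theta^\circ)+\Pi^\circ+O(\varepsilon)+o_P(1).$$
By (10) and convexity, $\|\theta^{(m+1)}-\theta^\circ\|=O(\sqrt\varepsilon)$ with probability tending to one. Since $\varepsilon$ is arbitrary, (9) holds for $m+1$.

#### The limit of the recursion

Let $V$ be concave. Increasing $f_m$ increases $s_{m+1}$ by (8). It therefore cannot increase $h(s_{m+1})$, and it increases $f_{m+1}$. So the recursion preserves order.

At $s=\gamma$ the left side of (8) is less than one. Hence $s_2<\gamma$ and $f_2\le f_1$. It follows that $f_m$ decreases to a limit $f_\infty$, and $h(s_m)$ increases to $\tilde h=h(\|f_\infty\|)$. Put
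$$\tilde t=2\sqrt{\tilde\kappa\tilde h},\qquad g_u(z)=\frac{z+\sqrt{z^2-u^2}}2\,\mathbf 1\{z\ge u\},\qquad\tilde Q(u)=E\,g_u(z)^2 .$$

The number $f_\infty(z)$ solves $f=zf^2/(\tilde hf^2+\tilde\kappa)$, whose largest solution is $g_{\tilde t}(z)/\tilde h$. Since $h(s_m)\le\tilde h$, induction shows that every $f_m(z)$ is at least this solution. Thus $f_\infty=g_{\tilde t}/\tilde h$, and taking norms gives $\tilde h=H(\tilde Q(\tilde t))$.

We also need a minimality property of $\tilde t$. Suppose that $u>0$ and $u^2\ge4\tilde\kappa H(\tilde Q(u))$. The nondecreasing map $v\mapsto2\{\tilde\kappa H(\tilde Q(v))\}^{1/2}$ sends $[0,u]$ into itself, so it has a fixed point $v\le u$. If $\tilde Q(v)>0$, then $g_v/H(\tilde Q(v))$ is a stationary point of (7) lying below $f_1$. It then lies below $f_\infty$, which gives $\tilde h\le H(\tilde Q(v))$. If $\tilde Q(v)=0$, this last inequality is trivial. In both cases $\tilde t\le v\le u$.

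Finally, $f_m(z)\ge\{\tilde\kappa/V(\mu)\}^{1/2}$ for $z\ge\tilde t$, whereas $f_m\to0$ uniformly on $[0,\tilde t-\varepsilon]$ for every $\varepsilon>0$. Together with (9) and (A2) this identifies the selected set.

**Proposition 3.4.** *For every fixed $m$, AR satisfies (9). If $V$ is concave, then $\tilde S\simeq S_{\tilde t}$, where*
$$\tilde t^{\,2}=4\tilde\kappa\,H(\tilde Q(\tilde t)), \tag{11}$$
*and $\tilde t$ is the smallest $u>0$ with $u^2\ge4\tilde\kappa H(\tilde Q(u))$.*

**Remark.** Equations (6) and (11) differ in two places. One is the factor 4 of [6]. The other is that AR evaluates the mean variance at its own shrunken fit.

## 4 Poisson and Logistic Regression

### 4.1 Poisson regression

If $V$ is affine, then $H\equiv V(\mu)$. Equations (6) and (11) become $t^2=\kappa V(\mu)$ and $\tilde t^{\,2}=4\tilde\kappa V(\mu)$, so the factor 4 is exact. Here $\kappa$ is regular precisely when $z$ has no atom at $t$. The natural exponential families with affine variance function are the normal and Poisson families, up to an affine change of the response [13].

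For the converse, take any family and let all $z_j$ equal $q=M'(\gamma)$. Recursion (7) reduces to
$$M'(s_{m+1})+\tilde\kappa\,s_{m+1}/s_m^2=q,\qquad s_1=\gamma .$$
Here $s_{m+1}$ is an increasing function of $s_m$, whatever the shape of $V$, and $s_2<s_1$. The positive stationary points solve $s(q-M'(s))=\tilde\kappa$ and lie in $(0,\gamma)$. Put
$$A(q)=\max_{s\ge0}s\,(q-M'(s)).$$
By (9), AR selects all regressors if $\tilde\kappa<A(q)$ and none if $\tilde\kappa>A(q)$, in the sense of $\simeq$.

On the other hand, $k_0=1$ requires $\kappa\le D(q^2)$, and $k_0=0$ requires $\kappa\ge D(q^2)$. A factor $F$ that gives agreement for all regular $\kappa$ must therefore equal $D(q^2)/A(q)$.

We expand this ratio for weak signals, evaluating $V$ and its derivatives at $\mu$. At $\alpha(0)$ we have $b'''=VV'$ and $b''''=VV'^2+V^2V''$. Taylor's formula gives $\alpha(s)=\alpha(0)-V's^2/2+o(s^2)$, and then
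$$h(s)=V+\omega s^2+o(s^2),\qquad\omega=\tfrac12V^2V''.$$
Consequently
$$D(q^2)=\frac{q^2}V-\frac{\omega q^4}{2V^4}+o(q^4),\qquad A(q)=\frac{q^2}{4V}-\frac{\omega q^4}{16V^4}+o(q^4).$$
Since $q\sim V\gamma$,
$$\frac{D(q^2)}{A(q)}=4-\tfrac12V(\mu)V''(\mu)\,\gamma^2+o(\gamma^2)\qquad(\gamma\to0). \tag{12}$$
This ratio can be constant only if it equals 4 and $V''(\mu)=0$. We have proved:

**Proposition 4.1.** *In the setting of Section 2 the following are equivalent.*

*(i) For every mean response $\mu$ there is a factor $F$ with which AR agrees with $L_0$ selection for all effect distributions and all regular $\kappa$.*

*(ii) The family is normal or Poisson, up to an affine change of the response.*

*When they hold, $F=4$.*

**Remark.** For Poisson regression the intercept matters, because it keeps the mean fitted variance equal to $\mu$. If $\alpha=\alpha^*=0$ is held fixed, as in the simulations of [6], then $h(s)=e^{s^2/2}$ and the expansion becomes $4-\gamma^2/2+o(\gamma^2)$. For logistic regression with $\alpha^*=0$ we have $\alpha(s)\equiv0$, so omitting the intercept changes none of the limits.

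### 4.2 Logistic regression

#### 4.2.1 The rescaling factor

Now $V$ is strictly concave, so $H$ is strictly decreasing. If $t$ is an interior point of the support of $z$, agreement is equivalent to $\tilde t=t$. In that case $0\le\tilde Q(t)<Q(t)\le Ez^2$. Comparing (6) with (11), and using the minimality of $\tilde t$, gives the following.

**Proposition 4.2.** *In logistic regression, let $\kappa$ be regular and let the $L_0$ threshold $t$ be interior to the support of $z$. Then AR can agree with $L_0$ selection only for*
$$F=4\,\frac{H(\tilde Q(t))}{H(Q(t))},\qquad\text{and this number satisfies}\qquad4<F\le4\,\frac{V(\mu)}{h(\gamma)}.$$
*It does agree for this $F$ if $u^2/H(\tilde Q(u))$ is strictly increasing on $(0,t]$.*

**Remark.** The ratio $h(\gamma)/V(\mu)$ is the limiting proportion of the variance of $y$ left unexplained by the regressors. Large factors therefore occur only for strong signals.

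#### 4.2.2 Other starting values

We next show that no fixed point retains more regressors than those found above, up to $o_P(p)$. This covers every limit of AR or of its Newton-Raphson version, including warm starts.

At a fixed point, (2) gives $\theta^T\nabla L_n(\theta)\le0$. By convexity $L_n(\theta)\le L_n(0)$, so (5) bounds all fixed points at once.

In logistic regression $b$ is Lipschitz. Hence (4) gives $\varepsilon_n:=\sup_{\|\theta\|\le r_0+1}|L_n-L|=o_P(1)$. For $\|\theta\|\le r_0$, a unit vector $v$ and $0<r\le1$, convexity gives
$$v^T\nabla L_n(\theta)\le\frac{L_n(\theta+rv)-L_n(\theta)}r\le v^T\nabla L(\theta)+Cr+\frac{2\varepsilon_n}r .$$
Thus $\|\nabla L_n-\nabla L\|=o_P(1)$ uniformly on that ball.

Let $s=\|\beta\|$. The first equation in (2) now yields $\alpha=\alpha(s)+o_P(1)$. The remaining equations yield, whenever $u_j\ne0$,
$$|z_j+e_j|=h(s)|u_j|+\frac{\tilde\kappa_n|u_j|}{u_j^2+p\delta^2},\qquad\text{where }\ \frac1p\sum_je_j^2=o_P(1), \tag{13}$$
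uniformly over all fixed points.

The rest of the argument is deterministic. Take any sequence of solutions of (13) with $s\le r_0$ and $p^{-1}\sum e_j^2\to0$, and pass to a subsequence along which $s\to s_\infty$. Choose $\tau_n\to0$ with $p\delta^2/\tau_n^2\to0$.

If $|u_j|>\tau_n$, then $|z_j+e_j|\ge h(s)|u_j|+(\tilde\kappa-o(1))/|u_j|$. Solving this quadratic inequality gives
$$|z_j+e_j|\ge T_n,\qquad h(s)|u_j|\le g_{T_n}(|z_j+e_j|), \tag{14}$$
where $T_n\to T:=2\{\tilde\kappa h(s_\infty)\}^{1/2}$.

The function $g_u(z)$ is jointly upper semicontinuous and at most $z$. Squaring the second inequality and averaging therefore gives $M'(s_\infty)^2\le\tilde Q(T)$; the coordinates with $|u_j|\le\tau_n$ contribute $o(1)$. Since $H$ is decreasing, $T^2\ge4\tilde\kappa H(\tilde Q(T))$. Proposition 3.4 now shows that $T\ge\tilde t$.

By (14) and (A2), only $o(p)$ indices have both $|u_j|>\tau_n$ and $z_j<\tilde t$. If $\sqrt p\,\delta<|u_j|\le\tau_n$, then (13) gives $|z_j+e_j|\ge\tilde\kappa_n/(2\tau_n)\to\infty$. This too can hold for only $o(p)$ indices. Hence:

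**Proposition 4.3.** *In logistic regression, the maximum over all fixed points of AR of the number of indices with $|\beta_j|>\delta$ and $z_j<\tilde t$ is $o_P(p)$.*

#### 4.2.3 The worst case

Fix $\mu\in(0,1)$ and let $\tilde\kappa=\kappa/F$. By Propositions 3.3 and 3.4, the worst-case limiting proportion of the $L_0$ model missed by AR is
$$\operatorname{Miss}(F)=\sup\frac{P(t\le z<\tilde t\,)}{P(z\ge t)} .$$
The supremum is over all effect distributions and all regular $\kappa$ with $P(z\ge t)>0$.

*Strong signals.* We first find the behaviour of $H$ near $Q_{\max}$. As $s\to\infty$, the ratio $-\alpha(s)/s$ tends to the upper $\mu$-quantile of $G$. Let $\phi_0$ be the standard normal density at that quantile. With $\eta=\alpha(s)+sG$, a change of variables and dominated convergence give
$$s\,E[b''(\eta)\eta^i]\to\phi_0\int b''(v)v^i\,dv .$$
For $i=0,1,2$ the integrals are $1$, $0$ and $\pi^2/3$. Hence $M'(s)=sh(s)\to\phi_0$, and
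$$M''(s)=\frac1{s^2}\Big\{E[b''(\eta)\eta^2]-\frac{(E[b''(\eta)\eta])^2}{Eb''(\eta)}\Big\}\sim\frac{\pi^2\phi_0}{3s^3}.$$
Integrating, we get $Q_{\max}=\phi_0^2$ and $Q_{\max}-M'(s)^2\sim\pi^2h(s)^2/3$. The increasing function $\mathcal H(R)=H(Q_{\max}-R)$ therefore satisfies
$$\mathcal H(R)\sim c\sqrt R\quad(R\to0),\qquad c=\sqrt3/\pi. \tag{15}$$
In particular, $\mathcal H(R)/\sqrt R$ is bounded above and below by positive constants on $(0,Q_{\max}]$, and $D$ is bounded.

*Shrinkage.* Put $\psi(x)=x^2-g_1(x)^2$. For $x<1$ this is $x^2$. For $x\ge1$ we have $x=g_1+1/(4g_1)$, so $\psi=\frac12+1/(16g_1^2)$. Thus
$$0\le\psi\le1,\qquad\psi(x)\ge\tfrac12\ \text{ for }x\ge1,\qquad\psi(x)\to\tfrac12\ \text{ as }x\to\infty. \tag{16}$$
With $\tilde R=Q_{\max}-\tilde Q(\tilde t)$, equation (11) reads
$$\tilde t^{\,2}=\frac{4\kappa}F\,\mathcal H(\tilde R),\qquad\tilde R=Q_{\max}-Ez^2+\tilde t^{\,2}E\psi(z/\tilde t). \tag{17}$$

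*The lower bound.* Fix $F>0$ and $0<\varepsilon<\min\{1,32/F^2\}$. Choose $r$ with
$$\sqrt\varepsilon/2<r<\sqrt8/F .$$
Let $z$ equal $a=rc\kappa$ with probability $\varepsilon$. Otherwise let it take the value that makes $Ez^2=Q_{\max}-\kappa^3$. This second value exceeds $a$ for small $\kappa$. We show that every sufficiently small $\kappa$ gives an example; in this paragraph and the next two, $o(1)$ refers to $\kappa\to0$.

By (15),
$$\Gamma(1)-\Gamma(1-\varepsilon)=\int_{\kappa^3}^{\kappa^3+\varepsilon a^2}\frac{dR}{\mathcal H(R)}-\kappa\varepsilon=\kappa\big(2r\sqrt\varepsilon-\varepsilon+o(1)\big)>0 .$$
Also $\Gamma(1)=D(Ez^2)-\kappa>0=\Gamma(0)$. Since $\Gamma$ is convex on $[0,1-\varepsilon]$ and on $[1-\varepsilon,1]$, its unique maximizer is $k_0=1$. So the $L_0$ model contains all but $o_P(p)$ of the regressors, all of which have nonzero coefficients.

Suppose that $\tilde t\le a$. Then (16) and (17) give $\tilde R\ge\tilde t^{\,2}/2$. By (15) and (17),
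$$\tilde t\ge(1-o(1))\,\frac{\sqrt8\,c\kappa}F>a,$$
a contradiction. Hence AR loses the whole group of weak effects, and $\operatorname{Miss}(F)\ge\varepsilon$. By Proposition 4.3, every fixed point loses this group as well.

*The upper bound.* Let $F\to\infty$, and take any sequence of effect distributions and regular $\kappa$ with $\tilde t>t$ and $k=P(z\ge t)>0$. The implied constants below depend only on $\mu$. Put
$$R=Q_{\max}-Q(t),\qquad N(u)=P(t\le z<u).$$
Then $t^2=\kappa\mathcal H(R)$, and
$$\tilde R=R+\tilde t^{\,2}E[\psi(z/\tilde t);\,z\ge t]. \tag{18}$$

Since $t<\tilde t$, equation (17) gives $\mathcal H(R)\le(4/F)\mathcal H(\tilde R)$. Hence $R=O(F^{-2})\tilde R$, and (18) gives $\tilde R\le(1+o(1))k\tilde t^{\,2}$. Inserting this into (17), we obtain
$$\tilde t=O(\kappa\sqrt k/F). \tag{19}$$
Comparison with the empty model shows that $\kappa k\le\sup D<\infty$. So $k\tilde t^{\,2}$, $\tilde R$ and $R$ all tend to zero.

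Fix $\Lambda\ge1$ and let $u=\Lambda\tilde t$. Deleting the effects in $[t,u)$ cannot increase $\Gamma$. By (15),
$$\kappa N(u)\le\int_R^{R+u^2N(u)}\frac{dR'}{\mathcal H(R')}\le\frac{2+o(1)}c\,u\sqrt{N(u)},$$
and therefore
$$N(\Lambda\tilde t)\le(4+o(1))\,\frac{\Lambda^2\tilde t^{\,2}}{c^2\kappa^2}. \tag{20}$$

By (19) this is $o(k)$ for each fixed $\Lambda$. Almost all effects in the $L_0$ model are thus much larger than $\tilde t$. Now (16) and (18) give $\tilde R=(\frac12+o(1))k\tilde t^{\,2}$, and (17) becomes
$$\tilde t^{\,2}=(8+o(1))\,c^2\kappa^2k/F^2 .$$
Taking $\Lambda=1$ in (20) yields $N(\tilde t)/k\le(32+o(1))/F^2$.

*Factors above four.* For $F\le\sqrt{32}$ the lower bound already gives disagreement on nearly all regressors. For $F>4$ there is also an error in the opposite direction. Take all $z_j$ equal to $q$. By (12), for small $q$ we can choose $\kappa$ with $D(q^2)<\kappa<FA(q)$. Then AR selects all regressors. But $\Gamma$ is convex and $\Gamma(1)<\Gamma(0)$, so $k_0=0$.

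We have proved:

**Proposition 4.4.** *Consider logistic regression in the setting of Section 2, with a fixed mean response $\mu\in(0,1)$.*

*(a) For every $F>0$,*
$$\operatorname{Miss}(F)\ge\min\{1,\,32/F^2\}.$$
*More precisely, let $\varepsilon>0$ be smaller than the right side. There are an effect distribution without null effects and a regular $\kappa$ for which $|\hat S|=p-o_P(p)$, while every fixed point of AR has at most $(1-\varepsilon)p+o_P(p)$ coefficients with $|\beta_j|>\delta$.*

*(b) As $F\to\infty$, $\operatorname{Miss}(F)=(32+o(1))/F^2$.*

*(c) For every $F>0$ and $\varepsilon<1$, there are an effect distribution and a regular $\kappa$ for which AR and $L_0$ selection disagree on a limiting proportion at least $\varepsilon$ of all regressors.*

## 5 Discussion

In the setting studied here, the calibration of Frommlet and Nuel extends from the normal family to the Poisson family and no further. AR shrinks the coefficients that it retains. With an unpenalized intercept and an affine variance function, this leaves the mean fitted variance unchanged. In logistic regression it raises the mean fitted variance, and with it the threshold faced by every other regressor. The size of this effect depends on the signal, so no constant compensates for it.

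The direction of the effect matches the simulations in [6], but we do not claim to account for the particular value 5. The regressors there have variance $0.01$, so the first ridge step already shrinks noticeably. That shrinkage vanishes in our limit.

The statements that AR retains a set of regressors, including Proposition 4.4(b), let $n$ tend to infinity before the number of iterations. We have not proved that these limits can be exchanged. Proposition 4.3 and the fixed point statement in Proposition 4.4(a) do not need this restriction. All results assume independent Gaussian regressors.

Frommlet and Nuel also suggested minimizing the criterion along the whole AR path. Proposition 4.4 shows that in logistic regression such a search cannot be replaced by a fixed rescaling. Proposition 4.2 gives a sufficient condition for some value of $\tilde\lambda$ to reproduce the $L_0$ model. Whether such a value exists for every effect distribution remains open. For ordinary BIC [1], this is the question of whether the search always succeeds in the present regime.

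## References

[1] G. Schwarz (1978). Estimating the dimension of a model. *Ann. Statist.* 6, 461–464.

[2] D. R. Brillinger (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

[3] G. Cubadda, L. Margaritella and O. Prifti (2026). Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.

[4] L. Dai, K. Chen, Z. Sun, Z. Liu and G. Li (2018). Broken adaptive ridge regression and its asymptotic properties. *J. Multivariate Anal.* 168, 334–351.

[5] M. A. Erdogdu, M. Bayati and L. H. Dicker (2016). Scaled least squares estimator for GLMs in large-scale problems. *Advances in Neural Information Processing Systems* 29.

[6] F. Frommlet and G. Nuel (2016). An adaptive ridge procedure for $L_0$ regularization. *PLoS ONE* 11, e0148620. We refer to the version arXiv:1505.01949.

[7] I. F. Gorodnitsky and B. D. Rao (1997). Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. *IEEE Trans. Signal Process.* 45, 600–616.

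[8] N. L. Hjort and D. Pollard (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo.

[9] C. Kaushik, J. Romberg and V. Muthukumar (2024). Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769.

[10] E. S. Kawaguchi, J. I. Shen, M. A. Suchard and G. Li (2021). Scalable algorithms for large competing risks data. *J. Comput. Graph. Statist.* 30, 685–693.

[11] M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

[12] N. Li, X. Peng, E. Kawaguchi, M. A. Suchard and G. Li (2021). A scalable surrogate $L_0$ sparse regression method for generalized linear models with applications to large scale data. *J. Statist. Plann. Inference* 213, 262–281.

[13] C. N. Morris (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10, 65–80.

[14] A. D. Ramirez and L. Paninski (2014). Fast inference in generalized linear models via expected log-likelihoods. *J. Comput. Neurosci.* 36, 215–234.

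[15] R. C. A. Rippe, J. J. Meulman and P. H. C. Eilers (2012). Visualization of genomic changes by segmented smoothing using an $L_0$ penalty. *PLoS ONE* 7, e38230.
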